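# Rigidity of norm-free stepsizes in the gradient projection method for split equality problems

Claude

*Autonomous unpublished manuscript*

The gradient projection method of Vuong, Strodiot and Nguyen for the Split Equality Problem moves both variables with one stepsize. This stepsize is computed from three numbers: the norms of the residual and of the two partial gradients. We ask whether the variables can be given different stepsizes. For continuous rules using only the current three numbers, we prove that weak convergence holds on every consistent problem if and only if, after a fixed rescaling of one variable, the rule is theirs, with a relaxation function taking values in $(0,4)$. Next we consider rules that use the last $m$ triples and depend continuously on the scale of each triple. Convergence then forces the ratio of the stepsizes to take a single value on all windows with a given constant residual norm and nonzero partial gradients. In particular, no convergent rule of this kind is decentralized or invariant under a change of units. A violation of the ratio condition produces a periodic orbit in finite dimension, which survives perturbations when the rule is continuous. In contrast, a running minimum over the whole past is decentralized, invariant and weakly convergent.

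**Keywords:** gradient projection method; split equality problem; Polyak stepsize; variable metric; periodic orbit

**AMS Subject Classifications:** 65K05; 90C25; 47J25

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. The *split equality problem* of Moudafi [1] reads

$$(SEP)\qquad \text{Find } x\in C,\ y\in Q \text{ such that } Ax=By.$$

All the problems in this paper are consistent, i.e. they have a solution. To a point $z=(x,y)$ we attach its residual $r=Ax-By$ and its *data*

$$d=(a,b,c)=(\|r\|,\ \|A^*r\|,\ \|B^*r\|).$$

We study the iteration

$$x_{k+1}=P_C(x_k-\lambda_kA^*r_k),\qquad y_{k+1}=P_Q(y_k+\mu_kB^*r_k).\tag{1}$$

Byrne and Moudafi [2] took $\lambda_k=\mu_k$ in an interval determined by $\|A\|$ and $\|B\|$. Operator norms can be avoided with stepsizes of Polyak type, as López et al. [3] showed for the split feasibility problem. For (SEP), Dong et al. [4] used a common stepsize below $\min\{a_k^2/b_k^2,\,a_k^2/c_k^2\}$. Vuong, Strodiot and Nguyen [5] obtained the larger range

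$$\lambda_k=\mu_k=\frac{\rho_k\,a_k^2}{2(b_k^2+c_k^2)},\qquad \rho_k\in(0,4),\tag{2}$$

and proved weak convergence when $\inf_k\rho_k(4-\rho_k)>0$.

The bounds in [4] and [5] are the minimum and the harmonic mean of two quotients, $a^2/b^2$ and $a^2/c^2$, one for each variable. *Why must these quotients be merged into one stepsize?* There are two reasons for keeping them apart. When $x$ and $y$ are controlled by two agents, each would like to compute a stepsize from the residual and its own operator. Moreover, replacing $(B,Q)$ by $(tB,Q/t)$ only changes the unit in which $y$ is measured, yet it changes the iterates given by (2).

Using two stepsizes amounts to using a variable metric. Combettes and Vũ [6] and Bonettini and Prato [7] prove convergence of variable metric methods under summability conditions on the metrics. These conditions are sufficient ones, and they do not tell us which feedback rules converge. It is shown in [8, Proposition D.2] that one coordinate Polyak step can increase the distance to the solution by an arbitrary factor. Closest in spirit to our results is Ryu's theorem [9], which singles out Douglas–Rachford splitting among the frugal resolvent splittings without lifting. We know of no such classification for adaptive stepsizes.

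In this paper we prove that, up to a fixed change of units, (2) describes all the continuous rules based on the current data that converge on every problem (Theorem 3.3). Thus neither its range nor its form can be improved within this class. We then show that a finite window of past data does not free the ratio $\mu_k/\lambda_k$ (Theorem 4.1, under a mild continuity condition). Shortening the steps does not help in either case. Refuting a method by fitting a problem to a prescribed cycle is a known technique; see Goujaud et al. [10]. Here one construction has to defeat every rule of a class, and the problem must keep the form (SEP).

Section 2 collects elementary facts. Section 3 contains the basic construction and the classification of rules without memory. Rules with finite memory are treated in Section 4. In Section 5 we show that separate stepsizes become possible when the whole past is used. Section 6 concludes.

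## 2. Preliminaries

Recall that, for $x\in C$, we have $x=P_Cv$ if and only if $\langle v-x,x'-x\rangle\le0$ for all $x'\in C$. When $C$ is the convex hull of a finite set $V$ and $x\in V$, we call the projection $x=P_Cv$ *strict* if

$$\langle v-x,\,x'-x\rangle<0\qquad\text{for all } x'\in V\setminus\{x\}.$$

In that case $P_C$ is equal to $x$ on a neighbourhood of $v$.

For every solution $(\bar x,\bar y)$ and every point $(x,y)$ we have

$$a^2=\langle A^*r,x-\bar x\rangle-\langle B^*r,y-\bar y\rangle.\tag{3}$$

In particular, a point of $C\times Q$ with $b=c=0$ is a solution.

**LEMMA 2.1** *If $\lambda_k,\mu_k>0$ and $(\bar x,\bar y)$ is a solution, then the iteration (1) satisfies*

$$\begin{aligned}\mu_k\|x_{k+1}-\bar x\|^2+\lambda_k\|y_{k+1}-\bar y\|^2\le{}&\mu_k\|x_k-\bar x\|^2+\lambda_k\|y_k-\bar y\|^2\\&-\lambda_k\mu_k\,(2a_k^2-\lambda_kb_k^2-\mu_kc_k^2).\end{aligned}$$

*Proof* Use the nonexpansiveness of $P_C$ and $P_Q$, expand the two squares and apply (3). □

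**LEMMA 2.2** *Let $\{z_k\}\subset C\times Q$ satisfy $a_k\to0$. Suppose there are $\alpha,\beta>0$ such that $\alpha\|x_k-\bar x\|^2+\beta\|y_k-\bar y\|^2$ converges for every solution $(\bar x,\bar y)$. Then $\{z_k\}$ converges weakly to a solution.*

*Proof* Every weak cluster point is a solution, because $C\times Q$ is weakly closed and $A,B$ are weakly continuous. Opial's lemma, applied with the Hilbert norm $(\alpha\|x\|^2+\beta\|y\|^2)^{1/2}$, gives the result. □

## 3. A gradient projection method with two stepsizes

Put

$$\Omega=\{(a,b,c): a>0,\ b\ge0,\ c\ge0,\ b+c>0\},\qquad \Omega_+=(0,\infty)^3 .$$

A *rule with memory* $m\ge1$ is a map $\Phi=(\lambda,\mu):\Omega^m\to(0,\infty)^2$. The elements of $\Omega^m$ are called *windows*. The case $m=1$ is that of a rule without memory.

**ALGORITHM 1**

**Step 1.** Choose $z_0\in C\times Q$ and set $k=0$.

**Step 2.** Compute the data $d_k$ of $z_k$. If $b_k=c_k=0$, STOP.

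**Step 3.** Set $(\lambda_k,\mu_k)=\Phi(d_{k-m+1},\dots,d_k)$, where $d_j=d_0$ for $j<0$. Compute $z_{k+1}$ by (1).

**Step 4.** Increase $k$ by one and return to **Step 2**.

We call $\Phi$ *convergent* if, for every problem and every starting point, Algorithm 1 stops or converges weakly to a solution.

A *cycle* of $\Phi$ consists of a finite-dimensional problem, with polytopes $C$ and $Q$ containing the origin, and a starting point from which Algorithm 1 generates an infinite periodic sequence. The origin solves such a problem, whereas the residuals along the cycle are nonzero. So a rule with a cycle is not convergent.

The cycle is *robust* if the same points $z_1,z_2,\dots$ are generated after every sufficiently small perturbation of $A$, $B$ and $z_0\in C\times Q$. Only finitely many windows occur along a cycle. Hence a cycle is robust whenever its projections are strict, its data lie in $\Omega_+$, and $\Phi$ is continuous on $\Omega_+^m$.

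First we deal with steps that are too long.

**LEMMA 3.1** *Let $d=(a,b,c)\in\Omega$ and $(\lambda,\mu)=\Phi(d,\dots,d)$. If $\lambda b^2+\mu c^2\ge2a^2$, then $\Phi$ has a cycle with $H_1=H_2=H_3=\mathbb R$ and constant data $d$. Its projections are strict if the inequality is strict and $d\in\Omega_+$.*

*Proof* Let $\theta=a^2/(\lambda b^2+\mu c^2)\le1/2$. Take $A=b/a$, $B=-c/a$, $x_0=\theta\lambda b$, $y_0=\theta\mu c$, $C=[-x_0,x_0]$ and $Q=[-y_0,y_0]$. Then $r_0=a$, and both $z_0$ and $-z_0$ have data $d$. Since $x_0-\lambda b\le-x_0$ and $y_0-\mu c\le-y_0$, we obtain $z_1=-z_0$. By symmetry, $z_k=(-1)^kz_0$. Both inequalities are strict under the additional assumptions. □

To deal with a varying ratio we need an auxiliary object. Let $\{\lambda_k\}$ be a positive $N$-periodic sequence, where $N\ge2$; indices are read modulo $N$. A *clock* for $\{\lambda_k\}$ consists of a basis $u_0,\dots,u_{N-1}$ of $\mathbb R^N$ and an invertible $N\times N$ matrix $T$ such that, for all $k$,

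$$\langle u_k-\lambda_kT^*Tu_k-u_{k+1},\ v-u_{k+1}\rangle<0\qquad\forall v\in\{0,u_0,\dots,u_{N-1}\}\setminus\{u_{k+1}\}.\tag{4}$$

In other words, a clock is a periodic orbit, with strict projections, of the gradient projection method for $\frac12\|Tu\|^2$ on a simplex. Such an orbit needs steps that are too long for its own residuals. The next lemma hides the clock behind a large constant residual, and uses the variation of the ratio to prevent that residual from decreasing.

**LEMMA 3.2** *Let $\{\lambda_k\}$ and $\{\mu_k\}$ be positive and $N$-periodic, with $\mu_k/\lambda_k$ not constant. Let $(\{u_k\},T)$ be a clock for $\{\lambda_k\}$. Then there is $\tau>0$ with the following property. Let $\varepsilon,E>0$, and let $d_k=(a_k,b_k,c_k)\in\Omega_+$ be $N$-periodic with*

$$a_k^2=E^2+\varepsilon^2\|Tu_k\|^2,\qquad b_k>\varepsilon\|T^*Tu_k\|.\tag{5}$$

*Then there exist $A,B:\mathbb R^{N+2}\to\mathbb R^{N+1}$, $N$-dimensional simplices $C,Q$ with a vertex at the origin, and an $N$-periodic sequence $\{z_k\}\subset C\times Q$ such that*

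(a) *the data of $z_k$ are $d_k$;*

(b) *the iteration (1), with any stepsizes $\lambda,\mu$ satisfying $|\lambda-\lambda_k|\le\tau$ and $|\mu-\mu_k|\le\tau$, maps $z_k$ to $z_{k+1}$, and both projections are strict.*

*Proof*

(1) *The constants.* The vectors $(\lambda_k)$ and $(\mu_k)$ of $\mathbb R^N$ are linearly independent. So there are real numbers $g_k,h_k$ with

$$g_k+h_k=1,\qquad \sum_{k=0}^{N-1}\lambda_kg_k=-N,\qquad \sum_{k=0}^{N-1}\mu_kh_k=-N.\tag{6}$$

This is the only place where the variation of the ratio is used. By (6), the sequences defined by $\xi_0=\zeta_0=0$ and

$$\xi_{k+1}=\xi_k-\lambda_kg_k-1,\qquad \zeta_{k+1}=\zeta_k-\mu_kh_k-1$$

are $N$-periodic. Fix $L>0$ with $L^2>3\max_{i,j}|\zeta_i-\zeta_j|$. Choose $\tau>0$ so small that, for all $k$,

$$\tau|g_k|\le\tfrac12,\qquad \tau|h_k|\le\tfrac12,\qquad \tau\le\tfrac16\min\{\lambda_k,\mu_k\},$$

and (4) remains true when $\lambda_k$ is replaced by any $\lambda$ with $|\lambda-\lambda_k|\le\tau$.

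Now let $\varepsilon$, $E$ and $\{d_k\}$ be given. The inequalities (4) are preserved when every $u_k$ is multiplied by $\varepsilon$. So we may assume $\varepsilon=1$.

(2) *The problem.* In $H_3=\mathbb R\times\mathbb R^N$ put $r_k=(E,Tu_k)$. These $N$ vectors are linearly independent, so the inner products of a vector with them can be prescribed at will. Choose $q$ with $\langle q,r_k\rangle=h_k$ for all $k$, and set $p=(1/E,0)-q$. Then

$$\langle p,r_k\rangle=g_k,\qquad E^2(p+q)=(E,0).$$

Let $e_0,\dots,e_{N-1}$ be the canonical basis of $\mathbb R^N$. Choose a linear map $F:\mathbb R^N\to H_3$ with

$$F^*r_k=\frac{L}{\mu_k}(e_k-2e_{k+1})\qquad\text{for all }k.$$

For $\eta>0$, define a linear map $T_\eta:\mathbb R^N\to H_3$ on the basis $\{u_k\}$ by

$$T_\eta u_k=(0,Tu_k)-\eta^2(\xi_kp+\zeta_kq+LFe_k).$$

In $H_1=H_2=\mathbb R^N\times\mathbb R\times\mathbb R$ take

$$x_k=\Big(u_k,\ \frac{E^2}{\eta}+\eta\xi_k,\ 0\Big),\qquad y_k=\Big(\eta Le_k,\ \frac{E^2}{\eta}+\eta\zeta_k,\ 0\Big),$$

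and let $C=\operatorname{conv}\{0,x_0,\dots,x_{N-1}\}$ and $Q=\operatorname{conv}\{0,y_0,\dots,y_{N-1}\}$. Finally set

$$A(u,\xi,\omega)=T_\eta u+\eta\xi\,p+\omega p',\qquad B(v,\zeta,\omega)=-(\eta Fv+\eta\zeta\,q+\omega q'),$$

where $p',q'\in H_3$ are still to be chosen. Whatever their values, the terms in $\eta^2$ cancel, and

$$Ax_k-By_k=(0,Tu_k)+E^2(p+q)=r_k .$$

(3) *The data.* We have $\|r_k\|=a_k$. As $\eta\to0$,

$$A^*r_k=\big(T^*Tu_k+O(\eta^2),\ \eta g_k,\ \langle p',r_k\rangle\big),\qquad -B^*r_k=\big(\eta F^*r_k,\ \eta h_k,\ \langle q',r_k\rangle\big).$$

For small $\eta$, the first two components together have norm less than $b_k$ in the first vector, by (5), and less than $c_k$ in the second. We choose $p'$ and $q'$ so that the third components make the norms exactly $b_k$ and $c_k$ for every $k$. This gives (a).

(4) *The projections.* Let $\lambda,\mu$ be as in (b). Third components, denoted by $*$, play no role because they vanish on $C$ and $Q$. We have

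$$x_k-\lambda A^*r_k-x_{k+1}=\big(u_k-\lambda T^*Tu_k-u_{k+1}+O(\eta^2),\ \eta\alpha,\ *\big),$$

where $\alpha=1+(\lambda_k-\lambda)g_k\in[\frac12,\frac32]$. For $j\ne k+1$, the inner product of this vector with $x_j-x_{k+1}$ is the left-hand side of (4), taken with $\lambda$ and $v=u_j$, plus $O(\eta^2)$. Its inner product with $-x_{k+1}$ is the same expression with $v=0$, plus $-\alpha E^2+O(\eta^2)$. All these numbers are negative for small $\eta$, uniformly for $\lambda$ in its compact interval.

Next put $t=1-\mu/\mu_k\in[-\frac16,\frac16]$ and $\beta=1+(\mu_k-\mu)h_k\in[\frac12,\frac32]$. Then

$$y_k+\mu B^*r_k-y_{k+1}=\big(\eta L(te_k+(1-2t)e_{k+1}),\ \eta\beta,\ *\big).$$

For $j\neq k+1$, the inner product with $y_j-y_{k+1}$ is at most

$$\eta^2\Big(-L^2(1-3|t|)+\tfrac32|\zeta_j-\zeta_{k+1}|\Big)<0 .$$

The inner product with $-y_{k+1}$ equals $-\eta^2L^2(1-2t)-\beta(E^2+\eta^2\zeta_{k+1})$, which is negative for small $\eta$. This gives (b). □

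We can now classify the continuous rules without memory.

**THEOREM 3.3** *For a continuous rule $\Phi=(\lambda,\mu):\Omega\to(0,\infty)^2$, the following statements are equivalent.*

(a) *$\Phi$ is convergent.*

(b) *$\Phi$ has no cycle of period two in spaces of dimension at most four.*

(c) *There are a constant $\kappa>0$ and a continuous function $\rho:\Omega\to(0,4)$ such that*

$$\lambda=\frac{\rho(a,b,c)\,a^2}{2(b^2+\kappa c^2)},\qquad \mu=\kappa\lambda.\tag{7}$$

*Moreover, if $\mu/\lambda$ is not constant, then $\Phi$ has a robust cycle of period two in which $C$ and $Q$ are triangles in $\mathbb R^4$.*

*Proof* We begin with the last assertion. Suppose that $\mu/\lambda$ is not constant. Since $\Omega_+$ is connected and dense in $\Omega$, there is $d_0=(a_0,b_0,c_0)\in\Omega_+$ such that $\mu/\lambda$ is constant on no neighbourhood of $d_0$. Choose $s>7/\lambda(d_0)$, and then $\alpha_0>0$ with

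$$s\alpha_0<b_0,\qquad E^2:=a_0^2-s\alpha_0^2>0 .$$

For $d_1=(a_1,b_1,c_1)$ near $d_0$, define $\alpha_1>0$ by $a_1^2=E^2+s\alpha_1^2$. Take $d_1\in\Omega_+$ with a different value of $\mu/\lambda$, and so close to $d_0$ that

$$\tfrac12\le\alpha_1/\alpha_0\le2,\qquad s\alpha_1<b_1,\qquad s\lambda(d_1)>7 .$$

Put $(\lambda_k,\mu_k)=\Phi(d_k)$ for $k=0,1$. Let $u_0,u_1\in\mathbb R^2$ have lengths $\alpha_0,\alpha_1$ and make an angle $2\pi/3$, and let $T=\sqrt s\,I$. For $k=0$, the two left-hand sides of (4) satisfy

$$\|u_0-u_1\|^2-\lambda_0s\big(\alpha_0^2+\tfrac12\alpha_0\alpha_1\big)\le(7-\lambda_0s)\alpha_0^2<0,$$

$$\tfrac12\alpha_0\alpha_1+\alpha_1^2-\tfrac12\lambda_0s\,\alpha_0\alpha_1\le\tfrac12(5-\lambda_0s)\alpha_0\alpha_1<0 .$$

The case $k=1$ is symmetric. So we have a clock, and (5) holds with $\varepsilon=1$. Lemma 3.2 gives the required robust cycle.

The implication (a) ⇒ (b) is clear. If (b) holds, then $\mu/\lambda$ is a constant $\kappa$ by what precedes. By Lemma 3.1, the function $\rho=2(\lambda b^2+\mu c^2)/a^2$ takes its values in $(0,4)$. This is (c).

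Assume (c), and suppose that the algorithm does not stop. The function $\psi=\mu\,(2a^2-\lambda b^2-\mu c^2)$ is continuous and positive on $\Omega$. For a solution $(\bar x,\bar y)$, put $V_k=\kappa\|x_k-\bar x\|^2+\|y_k-\bar y\|^2$. Lemma 2.1 gives

$$V_{k+1}\le V_k-\psi(d_k).$$

Hence $\{V_k\}$ converges, $\{z_k\}$ and $\{d_k\}$ are bounded, and $\psi(d_k)\to0$. By (3), there is $R>0$ with $a_k^2\le R(b_k+c_k)$ for all $k$. If $a_k$ stayed away from zero along a subsequence, the corresponding $d_k$ would therefore lie in a compact subset of $\Omega$. This contradicts $\psi(d_k)\to0$. So $a_k\to0$, and Lemma 2.2 gives (a). □

*Remark 1* The rule (7) is the rule (2) applied to $(A,\sqrt\kappa B,C,Q/\sqrt\kappa)$. The implication (c) ⇒ (a) is only a slight variant of [5, Proposition 3.2], in which continuity replaces the condition $\inf_k\rho_k(4-\rho_k)>0$. The substance of the theorem is the converse.

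The problems in Lemma 3.2 are tailored to the rule. The most obvious rule with two stepsizes already fails on a very simple problem.

*Example 1* Let $\lambda=\theta a^2/b^2$ and $\mu=\theta a^2/c^2$ on $\Omega_+$, with $0<\theta<1/2$. Take $C=Q=\mathbb R$, $Ax=(x,0)$ and $By=(0,-y)$, so that the origin is the only solution. We claim that the iterates fail to converge to it from almost every starting point.

Write $z=x+iy$, $\zeta=z/\bar z$ and $\beta=1-4\theta\in(-1,1)$. When $x_ky_k\neq0$, the iteration is $z_{k+1}=z_k-\theta|z_k|^2(1/x_k+i/y_k)$, that is,

$$z_{k+1}=z_k\,\frac{\zeta_k^2-\beta}{\zeta_k^2-1},\qquad \zeta_{k+1}=S(\zeta_k):=-\zeta_k\,\frac{\zeta_k^2-\beta}{1-\beta\zeta_k^2}.$$

The map $S$ is a Blaschke product of degree three with $S(0)=0$. If $U$ is the harmonic extension of a bounded function on the unit circle, then $(U\circ S)(0)=U(0)$, and $U\circ S^k\to U(0)$ in the disc by the Schwarz lemma. Hence $S$ preserves Lebesgue measure on the circle and is ergodic. In particular, almost every orbit avoids the coordinate axes.

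By Jensen's formula, the integrable function $\varphi(\zeta)=\log|\zeta^2-\beta|-\log|\zeta^2-1|$ has mean zero. Atkinson's theorem [11] states that, for an invertible ergodic transformation of a nonatomic probability space, the Birkhoff sums $\Sigma_k$ of an integrable function of mean zero satisfy $\liminf_k|\Sigma_k|=0$ almost everywhere. We apply it to the natural extension of $S$. Since $\Sigma_k=\log(|z_k|/|z_0|)$, the norm $|z_k|$ returns arbitrarily close to $|z_0|$ infinitely often for almost every $z_0$.

## 4. Stepsize rules with finite memory

One may hope to repair a rule by smoothing it over several iterations. For instance, one could take

$$\lambda_k=\theta\min_{k-m<j\le k}\frac{a_j^2}{b_j^2},\qquad \mu_k=\theta\min_{k-m<j\le k}\frac{a_j^2}{c_j^2}.\tag{8}$$

For $m\ge2$ these stepsizes are eventually constant along every orbit of period two, so the proof of Theorem 3.3 no longer applies. We treat such rules under the following condition.

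**(R)** For every $(d^1,\dots,d^m)\in\Omega_+^m$, the map $(t_1,\dots,t_m)\mapsto\Phi(t_1d^1,\dots,t_md^m)$ is continuous on $(0,\infty)^m$.

Condition (R) holds if $\Phi$ is continuous on $\Omega_+^m$. It also holds, with no regularity at all, if $\Phi$ depends only on the quotients $b_j/a_j$ and $c_j/a_j$. We say that a window of $\Omega_+^m$ has *level* $a$ if each of its $m$ triples has first entry $a$.

**THEOREM 4.1** *Let $\Phi=(\lambda,\mu)$ be a rule with memory $m$ satisfying Condition (R). Suppose that, for some $a>0$, the ratio $\mu/\lambda$ is not constant on the windows of level $a$. Then $\Phi$ has a cycle. If $\Phi$ is continuous on $\Omega_+^m$, it has a robust cycle.*

The proof needs clocks whose period is longer than the memory, for stepsizes that are dictated by the rule. They are provided by the next two lemmas.

**LEMMA 4.2** *Let $\{\lambda_k\}$ be positive and $N$-periodic, $N\ge2$. Suppose that for some $s>0$ the products $w_k=\prod_{j=0}^{k-1}(1-\lambda_js)$ satisfy*

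$$w_k<1<w_N\qquad\text{for } 0<k<N.$$

*Then $\{\lambda_k\}$ has a clock.*

*Proof* Let $M$ be a diagonal $N\times N$ matrix with distinct positive entries, the first being $s$, and let $T=M^{1/2}$. For $\delta>0$ put

$$\bar u_0=(1,\delta,\dots,\delta),\qquad \bar u_{k+1}=(I-\lambda_kM)\bar u_k\quad(0\le k<N).$$

Each $\bar u_k$ is the image of $\bar u_0$ under a polynomial in $M$ of degree exactly $k$. By the Vandermonde determinant, $\bar u_0,\dots,\bar u_{N-1}$ is a basis. As $\delta\to0$,

$$\langle\bar u_N-\bar u_0,\ \bar u_j-\bar u_0\rangle\to(w_N-1)(w_j-1)<0\qquad(0<j<N),$$

$$\langle\bar u_N-\bar u_0,\ -\bar u_0\rangle\to1-w_N<0 .$$

Fix $\delta$ so that all these inner products are negative, and let $\bar u_0^*,\dots,\bar u_{N-1}^*$ be the dual basis. For $\gamma>0$ define

$$u_0=\bar u_0,\qquad u_{k+1}=(I-\lambda_kM)u_k-\gamma\,\bar u_{k+1}^*\quad(0\le k\le N-2).$$

As $\gamma\to0$ we have $u_k\to\bar u_k$ for $k<N$. For $k\le N-2$, each left-hand side of (4), divided by $\gamma$, tends to $-1$. For $k=N-1$, the left-hand sides tend to the negative inner products above. So $(\{u_k\},T)$ is a clock for small $\gamma$. □

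**LEMMA 4.3** *Let $\lambda^+>\lambda^->0$, and let $\mathcal I,\mathcal J$ be finite lists of positive numbers. There are positive integers $n,n'$ such that the periodic sequence with period*

$$\underbrace{\lambda^+,\dots,\lambda^+}_{n},\ \ \mathcal I,\ \ \underbrace{\lambda^-,\dots,\lambda^-}_{n'},\ \ \mathcal J$$

*has a clock.*

*Proof* Let $\ell$ be the length of $\mathcal I$. Consider the two-sided sequence $\{\tilde\lambda_k\}$ equal to $\lambda^+$ for $k<0$, to the entries of $\mathcal I$ for $0\le k<\ell$, and to $\lambda^-$ for $k\ge\ell$. Define rational functions $v_k(s)$, $k\in\mathbb Z$, by

$$v_0=1,\qquad v_{k+1}=(1-\tilde\lambda_ks)\,v_k .$$

They are pairwise distinct, since $v_k$ has exact order $s^k$ at infinity. Put $G(s)=\prod_{\lambda\in\mathcal J}(1-\lambda s)$.

Let $s$ range over the nonempty interval defined by $1<\lambda^-s<2<\lambda^+s$. On this interval the numbers

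$$\alpha=\log(\lambda^+s-1),\qquad \beta=-\log(\lambda^-s-1)$$

are positive, and $\alpha/\beta$ is strictly increasing in $s$. Avoiding a countable set, we fix $s$ such that the numbers $v_k=v_k(s)$ are nonzero and pairwise distinct, $G(s)\ne0$, and $\alpha/\beta$ is irrational.

We have $v_0=1$ and $v_k\to0$ as $|k|\to\infty$. Hence $\{v_k\}$ has a unique maximizer $k^*$, with $v_{k^*}>0$, and there is $\delta>0$ such that

$$(1+\delta)\,v_k<v_{k^*}\qquad\text{for all } k\ne k^*.\tag{9}$$

The product of the factors $1-\lambda s$ over one period is

$$\Pi=G(s)\,\frac{v_{\ell+n'}}{v_{-n}}=(-1)^{n+n'}\,G(s)\,v_\ell\;e^{\,n\alpha-n'\beta}.$$

Take $n'$ even, and $n$ of the parity that makes $\Pi$ positive. Since $\alpha/\beta$ is irrational, there are arbitrarily large $n,n'$ of these parities with $1<\Pi<1+\delta$. We may assume $-n<k^*<\ell+n'$.

Start the period at the index $k^*$. The successive partial products are:

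- the numbers $v_k/v_{k^*}$ for $k^*<k\le\ell+n'$;
- along $\mathcal J$, finitely many fixed multiples of $v_{\ell+n'}$;
- the numbers $\Pi\,v_k/v_{k^*}$ for $-n<k<k^*$;
- finally $\Pi$.

Those of the first and third kinds are less than $1$ by (9). Those of the second kind are less than $1$ when $n'$ is large. Lemma 4.2 now gives a clock, and the existence of a clock does not depend on where the period starts. □

*Proof of Theorem 4.1* Consider the constant windows $(d,\dots,d)$ of level $a$. If $\lambda$ takes a single value on them, then $\lambda b^2>2a^2$ for large $b$, and Lemma 3.1 gives a cycle with strict projections and data in $\Omega_+$. So we may assume that there are $d^+,d^-\in\Omega_+$, with first entry $a$, such that

$$\lambda^+:=\lambda(d^+,\dots,d^+)>\lambda^-:=\lambda(d^-,\dots,d^-).$$

By hypothesis there is a window $W$ of level $a$ at which $\mu/\lambda$ differs from its value at $(d^+,\dots,d^+)$.

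Let $\{\hat d_k\}_{k\in\mathbb Z}$ be the periodic sequence of triples with period

$$\underbrace{d^+,\dots,d^+}_{n},\ \ \ \underbrace{W,\ d^-,\dots,d^-}_{2m},\ \ \ \underbrace{d^-,\dots,d^-}_{n'},\ \ \ \underbrace{d^+,\dots,d^+}_{m},$$

and put $(\lambda_k,\mu_k)=\Phi(\hat d_{k-m+1},\dots,\hat d_k)$. Along the first group $\lambda_k=\lambda^+$, and along the third group $\lambda_k=\lambda^-$. Along the second and fourth groups, the values of $\lambda_k$ form lists $\mathcal I$ and $\mathcal J$ that do not depend on $n$ or $n'$. By Lemma 4.3 we can fix $n,n'$ so that $\{\lambda_k\}$ has a clock $(\{u_k\},T)$. We number the sequence so that $\hat d_{-m+1}=\dots=\hat d_0=d^+$.

Both $W$ and $(d^+,\dots,d^+)$ occur as windows, so $\mu_k/\lambda_k$ is not constant. Let $\tau$ be given by Lemma 3.2. For $\varepsilon>0$ put

$$t_k=\big(1+\varepsilon^2\|Tu_k\|^2/a^2\big)^{1/2},\qquad d_k=t_k\hat d_k .$$

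For small $\varepsilon$, (5) holds with $E=a$. Thus Lemma 3.2 gives a problem and a periodic sequence $\{z_k\}$ with data $d_k$.

Suppose that Algorithm 1, started at $z_0$, has produced $z_0,\dots,z_k$. Its current window is obtained from $(\hat d_{k-m+1},\dots,\hat d_k)$ by multiplying each triple by one of the numbers $t_j$. By our numbering, this is also true during the first iterations, when $d_0$ is repeated. Now all $t_j$ tend to $1$ as $\varepsilon\to0$, only finitely many windows are involved, and $\tau$ does not depend on $\varepsilon$. By Condition (R), we can fix $\varepsilon$, independently of $k$, so that the stepsizes returned by $\Phi$ are within $\tau$ of $\lambda_k$ and $\mu_k$. The next iterate is then $z_{k+1}$.

By induction we obtain a cycle. In both cases the projections are strict and the data lie in $\Omega_+$, so the cycle is robust when $\Phi$ is continuous on $\Omega_+^m$. □

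Now we return to the two requirements of the Introduction. We call $\Phi$ *decentralized* if, on $\Omega_+^m$, $\lambda$ depends only on the pairs $(a_j,b_j)$ and $\mu$ only on the pairs $(a_j,c_j)$. We call it *unit-free* if, on $\Omega_+^m$, multiplying all the $c_j$ by $t>0$ leaves $\lambda$ unchanged and divides $\mu$ by $t^2$. This is the scaling under which (1) commutes with the change of units $(B,Q,y)\mapsto(tB,Q/t,y/t)$.

**PROPOSITION 4.4** *A rule with finite memory satisfying Condition (R) has a cycle in each of the following cases:*

(a) *it is decentralized;*

(b) *it is unit-free;*

(c) *it depends only on the quotients $b_j/a_j$ and $c_j/a_j$, and $\mu/\lambda$ is not constant on $\Omega_+^m$.*

*The cycle can be taken robust if the rule is continuous on $\Omega_+^m$. In particular, (8) has a robust cycle for every $m\ge1$ and every $\theta>0$.*

*Proof* In cases (b) and (c), the ratio is not constant on the windows of level $1$, and Theorem 4.1 applies. In case (a), the same theorem applies unless $\mu/\lambda$ is constant on these windows. If it is constant, then on constant windows of level $1$ the value of $\lambda$ does not depend on $b$, because that of $\mu$ does not. Lemma 3.1 then applies, with strict inequality, for large $b$. □

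## 5. A convergent method with separate stepsizes

The finiteness of the window in Proposition 4.4 is essential. If the minimum in (8) is taken over the whole past and $\theta<1$, the method converges.

**ALGORITHM 2**

**Step 1.** Choose $\theta\in(0,1)$ and $z_0\in C\times Q$. Set $k=0$.

**Step 2.** Compute $d_k$. If $b_k=c_k=0$, STOP.

**Step 3.** Compute $z_{k+1}$ by (1) with

$$\lambda_k=\theta\min_{j\le k,\ b_j>0}\frac{a_j^2}{b_j^2},\qquad \mu_k=\theta\min_{j\le k,\ c_j>0}\frac{a_j^2}{c_j^2}.$$

A stepsize whose index set is empty is set to $1$; it then multiplies a zero vector.

**Step 4.** Increase $k$ by one and return to **Step 2**.

Each agent stores one number and uses only the residual and its own operator. The iterates commute with a change of units in either variable. Nonincreasing adaptive stepsizes are a standard device (see, e.g., [12]), and the proof below is a simple instance of the variable metric argument of [6].

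**PROPOSITION 5.1** *For every consistent problem, Algorithm 2 either stops at a solution or generates a sequence that converges weakly to a solution and satisfies $\sum_k\|Ax_k-By_k\|^2<\infty$.*

*Proof* Suppose that the algorithm does not stop. From some index on, $\{\lambda_k\}$ and $\{\mu_k\}$ are nonincreasing. Since $b_j\le\|A\|a_j$ and $c_j\le\|B\|a_j$, their limits $\lambda_\infty$ and $\mu_\infty$ are positive. Moreover, $\lambda_kb_k^2+\mu_kc_k^2\le2\theta a_k^2$.

For a solution $(\bar x,\bar y)$, put $U_k=\mu_k\|x_k-\bar x\|^2+\lambda_k\|y_k-\bar y\|^2$. Lemma 2.1 gives, for large $k$,

$$U_{k+1}\le U_k-2(1-\theta)\lambda_\infty\mu_\infty\,a_k^2 .$$

So $\sum_k a_k^2<\infty$, $\{U_k\}$ converges and $\{z_k\}$ is bounded. Consequently $\mu_\infty\|x_k-\bar x\|^2+\lambda_\infty\|y_k-\bar y\|^2$ converges, and Lemma 2.2 applies. □

## 6. Conclusions

Among the continuous rules that use only the current norms of the residual and of the partial gradients, the stepsizes of [5] are the only convergent ones, up to a fixed change of units. Under Condition (R), no finite window of these norms gives a convergent rule that is decentralized or unit-free, whereas a running minimum has both properties.

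For $m\ge2$ we have proved necessary conditions and not a full classification. In particular, Theorem 4.1 constrains the ratio only on windows with equal residual norms, unless the rule depends on the quotients alone. Rules that use other information, such as line searches, previous stepsizes or differences of iterates, are not covered by our negative results.

## References

[1] Moudafi A. Alternating CQ-algorithms for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. 2014;15:809–818.

[2] Byrne C, Moudafi A. Extensions of the CQ algorithms for the split feasibility and split equality problems. Working paper UAG 2013-01.

[3] López G, Martín-Márquez V, Wang F, Xu HK. Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Prob. 2012;28:085004.

[4] Dong Q-L, He S, Zhao J. Solving the split equality problem without prior knowledge of operator norms. Optimization. 2014. doi:10.1080/02331934.2014.895897.

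[5] Vuong PT, Strodiot JJ, Nguyen VH. A gradient projection method for solving split equality and split feasibility problems in Hilbert spaces. Optimization. 2015;64:2321–2341.

[6] Combettes PL, Vũ BC. Variable metric quasi-Fejér monotonicity. Nonlinear Anal. 2013;78:17–31.

[7] Bonettini S, Prato M. New convergence results for the scaled gradient projection method. Inverse Prob. 2015;31:095008.

[8] Randomized subspace gradient descent without smoothness information: adapting to matrix smoothness. Preprint, arXiv:2612.46709.

[9] Ryu EK. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. 2020;182:233–273.

[10] Goujaud B, Dieuleveut A, Taylor A. Counter-examples in first-order optimization: a constructive approach. IEEE Control Syst. Lett. 2023;7:2485–2490.

[11] Atkinson G. Recurrence of co-cycles and random walks. J. Lond. Math. Soc. (2). 1976;13:486–488.

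[12] Yang J, Liu H. Strong convergence result for solving monotone variational inequalities in Hilbert space. Numer. Algorithms. 2019;80:741–752.
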